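# Where ReinMax Training Ends: A Phase Transition at Temperature One

Claude

*Autonomous unpublished manuscript*

## Abstract

ReinMax estimates gradients through categorical variables with second-order accuracy. That guarantee concerns one step at temperature $\tau=1$, but the estimator is run for many steps, usually with Adam and $\tau>1$. We characterize, up to ties, the discrete configurations to which such training can converge, for any loss, any number of variables and categories, and any constant learning rate. With SGD at $\tau=1$, they are the local minima according to the trapezoid rule. For every $\tau>1$, they are exactly those of the first-order Straight-Through estimator. For every $\tau<1$, they depend on curvature alone. Adam loses the second-order criterion even at $\tau=1$, and at $\tau<1$ the only configuration it can converge to on a linear loss is the worst one. We also give sharp asymptotics on both sides of the transition, and show that a temperature schedule avoids spurious limits only if $(\tau_t-1)\log t\to0$.

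## 1 Introduction

Models with discrete latent variables are commonly trained with biased gradients. Liu et al. (2023) explained this bias through numerical integration. The Straight-Through estimator (ST; Bengio et al., 2013) compares two categories by the forward Euler method. Their estimator, ReinMax, uses Heun's method, which here is the trapezoid rule, and is therefore unbiased for quadratic losses.

ReinMax also has a temperature $\tau$, which its accuracy theorem sets to one. Liu et al. recommend $\tau\ge1$, giving up some accuracy for stability. The values selected in their grid searches lie between $1.1$ and $1.5$, with Adam or RAdam as the optimizer. The estimator is continuous in $\tau$, so one might expect these choices to matter little. We ask *which solutions ReinMax training can converge to, and whether they are still those of a second-order method.*

They usually are not. The temperature rescales the Euler term of ReinMax but leaves its Heun correction unchanged. As the distribution approaches a one-hot vector, the ratio of the two terms tends to zero or infinity unless $\tau=1$.

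We make three contributions.

- We characterize the one-hot limits of ReinMax training at every temperature, for SGD and Adam with any batch size (Theorem 3.1).
- For a binary variable, we find the long-run error rate just above $\tau=1$, including its leading constant, and the exponent of the probability of a wrong limit just below it (Theorem 4.1).
- We determine how fast the temperature must be annealed (Theorem 5.1). We also show that no memoryless estimator can escape saturation as quickly as tempered ReinMax and still converge correctly on convex quadratics (Theorem 5.2).

## 2 Related Work and Preliminary

**ReinMax.** Consider $L$ independent one-hot variables $D=(D_1,\dots,D_L)$ with $n$ categories each, where $D_\ell\sim\pi_\ell=\operatorname{softmax}(\theta_\ell)$. The goal is to minimize $\mathcal L=E[f(D)]$ over the logits $\theta$, for a differentiable $f$. Write $q_\ell=\operatorname{softmax}(\theta_\ell/\tau)$ and $J(\pi)=\operatorname{diag}(\pi)-\pi\pi^\top$. Algorithm 2 of Liu et al. estimates the gradient in $\theta_\ell$ by $M_\ell\nabla_\ell f(D)$. Dropping the index $\ell$,

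$$
M=2J\Big(\frac{D+q}2\Big)-\frac12J(\pi)=J(q)+\frac12(D-q)(D-q)^\top-\frac12J(\pi). \tag{1}
$$

The sample $D$ is drawn from $\pi$ at every temperature. ST uses $M=J(q)/\tau$.

**Optimizers.** Let $g_t$ average the estimate over $B$ independent samples. We update coordinatewise, starting from $m_{-1}=v_{-1}=0$:

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad
\theta(t+1)=\theta(t)-\frac{\eta\,m_t}{1+\sqrt{v_t}/\epsilon}. \tag{2}
$$

Here $\eta>0$ and $\beta_1,\beta_2\in[0,1)$. For $\epsilon=\infty$ this is SGD, possibly with momentum. For $0<\epsilon<\infty$ it is Adam (Kingma & Ba, 2015) with learning rate $\eta\epsilon$; the proof also covers Adam's bias corrections. *Plain SGD* means $\epsilon=\infty$, $\beta_1=0$ and $B=1$.

**Second-order Estimators.** Shekhovtsov (2023) obtained a quadratic-exact estimator as a zero-temperature limit of Gumbel-Rao. Hooper & Shekhovtsov (2026) and He & Wu (2026) minimize variance under exactness constraints, and Wang & Bui (2026) reduce the variance of ReinMax. He & Wu also observe experimentally that ReinMax at $\tau=1.3$ tilts the training objective. The guarantees in this line of work concern a single gradient estimate.

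**Long-run Analyses.** The convergence of ST training has been studied for deterministic quantization (Yin et al., 2019; arXiv:2612.41547). For unbiased softmax gradients, Agarwal et al. (2021) prove global convergence with exact gradients, and Mei et al. (2024) prove it for stochastic bandits at any constant learning rate. We borrow their use of the conserved sum of logits. Reddi et al. (2018) showed that Adam can fail because it damps rare large gradients, and the same mechanism appears below. We know of no earlier characterization of the limits of tempered ReinMax.

## 3 Limits of Training: a Numerical Integration Perspective

We call a value $x$ of $D$ a *vertex*. Two vertices are *neighbors* if they differ in one variable. The slopes of $f$ at the two ends of the edge from $x$ to a neighbor $y$ are

$$
a=\nabla f(x)\cdot(y-x),\qquad b=\nabla f(y)\cdot(y-x).
$$

Euler's method approximates $f(y)-f(x)$ by $a$, and Heun's method approximates it by $(a+b)/2$.

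### 3.1 Which Vertices Can Be Limits

Suppose $\pi$ is close to $x$, and let $k$ be the category that $y$ substitutes into $x$. To leading order, the corresponding entry of the estimate has mean

$$
q_k\,a+\tfrac12\pi_k\,(b-a). \tag{3}
$$

The second term is Heun's correction. Its relative weight is $\pi_k/q_k\approx\pi_k^{1-1/\tau}$, which degenerates as $\pi_k\to0$ unless $\tau=1$.

The optimizer matters too, because $b$ arrives in rare updates of constant size while $a$ arrives in frequent small ones. Define

$$
\omega(u)=(1-\beta_1)\sum_{j\ge0}\frac{\beta_1^j}{1+\sqrt{(1-\beta_2)\beta_2^j}\,|u|/\epsilon},\qquad \chi(b)=b\,\omega\Big(\frac b{2B}\Big).
$$

For SGD, $\chi(b)=b$.

**Definition 3.1.** The *score* of the edge from $x$ to $y$ is

$$
\sigma(x,y)=\begin{cases}\chi(b)-a,&\tau<1,\\ \chi(b)+a,&\tau=1,\\ 2a,&\tau>1.\end{cases}
$$

**Theorem 3.1.** *Run (2) with ReinMax at a constant temperature. Let $x$ be a vertex at which no score is zero.*

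1. *If every score at $x$ is positive, then the probability that $\pi(t)\to x$ tends to one as the initial distribution tends to $x$.*
2. *If some score at $x$ is negative, then the probability that $\pi(t)\to x$ is zero from every initialization.*

*The same statements hold for ST, at any temperature, with score $a$.*

Appendix A contains the proof. In the first case we call $x$ *attainable*.

### 3.2 Three Phases

We exclude zero scores in the following consequences.

**SGD.** At $\tau=1$, the score is twice the trapezoid estimate of $f(y)-f(x)$. For a quadratic loss, the attainable vertices are therefore exactly the local minima of the discrete problem.

For every $\tau>1$, ReinMax and ST have the same attainable vertices. If $f$ is convex, such a vertex minimizes $f$ over the whole product of simplices. So ReinMax can converge to a vertex only when the continuous relaxation already solves the discrete problem.

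For every $\tau<1$, the score $b-a$ measures curvature and ignores the linear part of the loss. If $f$ is strictly convex, all $n^L$ vertices are attainable.

**Adam.** If $\beta_1<\sqrt{\beta_2}$, summing a geometric series gives

$$
|\chi(b)|\le\frac{2B\epsilon(1-\beta_1)}{\sqrt{1-\beta_2}\,(1-\beta_1/\sqrt{\beta_2})}. \tag{4}
$$

For the default values $(\beta_1,\beta_2)=(0.9,\,0.999)$, this is below $64B\epsilon$. Hence, even at $\tau=1$, the score has the sign of $a$ whenever $|a|>64B\epsilon$.

At $\tau<1$, Adam can reverse the criterion. On a linear loss $a=b$, and the score is a negative multiple of $a$. The only attainable vertex is then the *maximizer* of the loss.

## 4 ReinMax near the Critical Temperature

We now measure the size of these effects for binary variables under plain SGD. Take one variable with values $x$ and $y$. Let the *margin* $r$ be the logit of $x$ minus that of $y$. In the binary case we use the scalars

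$$
p=\frac1{1+e^{r}},\qquad q=\frac1{1+e^{r/\tau}},\qquad u(r)=2q-q^2-p(1-p).
$$

By (1), one step changes the margin by

$$
\Delta r=\begin{cases}\eta a\,u(r)&\text{with probability }1-p,\\ \eta b\,u(-r)&\text{with probability }p.\end{cases} \tag{5}
$$

### 4.1 Temperature as a Regularizer

**Remark 4.1.** Let $f$ be quadratic on $L$ binary variables, so that $c_\ell=(b-a)/2$ is a constant for each variable. Then

$$
E[\Delta r_\ell]=\eta\,\mu(p_\ell)\,\frac{\partial}{\partial p_\ell}\Big(\mathcal L-\sum_jc_j\Psi_\tau(p_j)\Big),
$$

where

$$
\mu(p)=2q(1-q)+(p-q)^2,\qquad \Psi_\tau'(p)=\frac{(q-p)\,[(1-p)(2-p-q)+p(p+q)]}{\mu(p)}.
$$

Indeed, the weights $(1-p)u(r)$ and $p\,u(-r)$ in (5) have sum $\mu$ and difference $\mu\Psi_\tau'$, and $(a+b)/2$ averages to $\partial\mathcal L/\partial p_\ell$.

Since $p_\ell$ decreases in $r_\ell$, the mean update descends a modified objective. For convex $f$, the extra term rewards randomness when $\tau>1$ and penalizes it when $\tau<1$. Its strength is set by the curvature of $f$ between vertices, which the discrete problem does not determine.

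### 4.2 Sharp Asymptotics on Both Sides

Suppose that $a<0<a+b$, so Heun's method prefers $x$ and Euler's method moves away from it. Put $\alpha=-\eta a$ and $\beta=\eta b$. We assume

$$
e^{\alpha}+e^{-\beta}<2, \tag{6}
$$

which holds for all small $\eta$. Define two increasing functions, extended continuously to $\gamma=0$:

$$
\rho(\gamma)=\log\Big(\frac12+\frac{e^{\gamma\beta}-1}{2\gamma\alpha}\Big),\qquad
\tilde\rho(\gamma)=\log\Big(\frac12+\frac{e^{\gamma\alpha}-1}{2\gamma\beta}\Big).
$$

**Theorem 4.1.** *Assume (6), and fix the initial margin.*

1. *As $\tau\downarrow1$, almost surely every limit point of the frequency $T^{-1}\#\{t<T:D(t)=y\}$ equals*
$$
(1+o(1))\exp\Big(\frac{\rho(1)-\rho(0)}2-\frac{\tau}{\tau-1}\int_0^1\rho(\gamma)\,d\gamma\Big),
$$
*with a deterministic bound on the $o(1)$ term.*

2. *As $\tau\uparrow1$, the probability of converging to the wrong vertex $y$ is*
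$$
\exp\Big(-\frac{1+o(1)}{1-\tau}\int_0^\infty\max\{-\tilde\rho(\gamma),0\}\,d\gamma\Big).
$$

Appendix B contains the proof. Both effects vanish faster than any power of $|\tau-1|$, so a Taylor expansion in the temperature would miss them.

As $\eta\to0$, the first integral tends to $\log\frac{b-a}{2|a|}$. This is small when the two categories are close in value compared with the curvature between them. The error floor is therefore largest for close comparisons.

## 5 Temperature Schedules and Other Estimators

**Annealing.** A natural repair is to let $\tau_t\to1$. Margins can grow like $\log t$, so the ratio $q_k/\pi_k$ can behave like $t^{\tau_t-1}$. This suggests the correct threshold.

**Theorem 5.1.** *Train one categorical variable by plain SGD with any $\eta>0$. Let $\tau_t\to1$ be deterministic, and suppose that $\lambda=\lim(\tau_t-1)\log t$ exists in $[-\infty,\infty]$.*

1. *If $\lambda=0$ and $a+b>0$ on every edge at $x$, then $\pi(t)\to x$ almost surely from every initialization. In particular, training finds the best category of any quadratic loss that has a unique best category.*
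2. *If $\lambda\ne0$, there are a quadratic loss on two categories and an initialization from which training converges to the worse category with positive probability.*

Appendix C contains the proof. The loss in the second part is convex for $\lambda<0$ and concave for $\lambda>0$. For $n=2$ and $\tau_t\equiv1$, update (5) is a gradient bandit, and the first part is a case of the theorem of Mei et al. (2024).

**Other Ways to Temper.** A temperature above one has a real benefit. On a linear loss, (5) lowers a wrong margin $r$ by one unit in $O(e^{r/\tau})$ steps, compared with $\Theta(e^r)$ at $\tau=1$. One might hope to keep this benefit by redesigning (1).

Call a rule for one binary variable *memoryless* if the law of the next margin is a fixed function of $r$, $D$, $f(D)$ and $\nabla f(D)$. The rule may be nonlinear and randomized. Fix a linear loss $f_0$ for which $x$ is worse than $y$. Let $T_j$ be the supremum, over $r\in[j,j+1)$, of the expected time the rule needs on $f_0$ to bring the margin below $j$.

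**Theorem 5.2.** *If a memoryless rule satisfies $\sum_{j\ge j_0}e^{-j}T_j<\infty$ for some $j_0$, then there is a convex quadratic loss, with unique best vertex $x$, on which it converges to $x$ with probability zero.*

Appendix D contains the proof. Even the modest improvement $T_j=O(e^j/j^2)$ is thus incompatible with correct convergence on convex quadratics.

## 6 Example: Polynomial Programming

The quadratic benchmark of Liu et al. minimizes $E\big[\frac1L\sum_\ell(X_\ell-0.45)^2\big]$ over $X\in\{0,1\}^L$, with $L=128$ and $B=256$. The slopes $(a,b)$ are $(-0.9,\,1.1)/L$ from the correct value $0$, and $(-1.1,\,0.9)/L$ from the wrong value. Theorem 3.1 and (4) give the attainable vertices.

| Optimizer | $\tau<1$ | $\tau=1$ | $\tau>1$ |
|---|---|---|---|
| SGD | all $2^L$ | only the optimum | none |
| Adam, default $\beta_1,\beta_2$ and $\epsilon=10^{-8}$ | all $2^L$ | none | none |

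These entries concern exact convergence. They are consistent with the near-optimal losses that Liu et al. report after finitely many steps.

Above $\tau=1$ the effect is not confined to saturated distributions. By Remark 4.1, the expected estimate vanishes where $\Psi_\tau'(p)=0.1$, whichever optimizer is used. Solving numerically gives the following probabilities of the wrong value.

| $\tau$ | 1.1 | 1.3 | 1.5 |
|---|---|---|---|
| $p$ | 0.17 | 0.31 | 0.36 |

Liu et al. selected these three temperatures on their other tasks. They do not list the one selected for this benchmark.

## 7 Conclusion and Future Work

The second-order accuracy of ReinMax determines the vertex limits of training under SGD at temperature one. Any higher constant temperature gives the limits of ST, and any lower one selects vertices by curvature. Adam changes the criterion even at temperature one.

Our results treat the logits as free parameters and the loss as fixed, so they do not directly cover a jointly trained encoder and decoder. Remark 4.1 suggests that part of the empirical gain from $\tau>1$ in such models is implicit regularization, but we have not tested this. Extending Theorem 4.1 to interacting variables and to Adam remains open.

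## A Theorem 3.1

Write $E_t$ for expectation given the history before step $t$. The positive constants $c,C$ may change between lines. The loss enters only through finitely many gradients, so $g$, $m$, $v$ and the increments of $\theta$ are bounded.

We use a standard martingale bound. Suppose the $\xi_i$ are bounded and adapted, with $E_i|\xi_i|\le Cu_i$ for predictable $u_i\ge0$. For each $\delta>0$ there is a $\gamma>0$ such that, for all $K>0$,

$$
P\Big(\exists T:\ \Big|\sum_{i<T}(\xi_i-E_i\xi_i)\Big|>\delta\sum_{i<T}u_i+K\Big)\le2e^{-\gamma K}. \tag{7}
$$

Indeed, $E_ie^{\pm\gamma(\xi_i-E_i\xi_i)}\le e^{C\gamma^2u_i}\le e^{\gamma\delta u_i}$ for small $\gamma$, and the maximal inequality for nonnegative supermartingales applies. In particular, the martingale is almost surely $o(\sum u_i)+O(1)$.

Fix $x$. In each variable, label the category used by $x$ as $0$, and suppress the variable index. For $k\ne0$, let $y_k$ be the corresponding neighbor, with slopes $a_k,b_k$ and score $\sigma_k$. Put

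$$
w_k=\max(\pi_k,q_k),\qquad S_k(T)=\sum_{t_0\le t<T}w_k(t).
$$

Let $U_R$ be the set where all margins $\theta_0-\theta_k$, in all variables, are at least $R$.

**Lemma A.1.** *For every $\delta>0$ there is an $R$ with the following property. For every $\zeta>0$ there is a $K$ such that, given any history with $\theta(t_0)\in U_R$, with probability at least $1-\zeta$,*

$$
\Big|\theta_k(T)-\theta_k(t_0)+\frac\eta2\sigma_kS_k(T)\Big|\le\delta S_k(T)+K, \tag{8}
$$

$$
\Big|\theta_0(T)-\theta_0(t_0)-\frac\eta2\sum_{k\ne0}\sigma_kS_k(T)\Big|\le\delta\sum_{k\ne0}S_k(T)+K \tag{9}
$$

*hold for all variables, all $k\ne0$, and all $T$ up to and including the first exit from $U_R$.*

*Proof.* In this proof, $o(\cdot)$ is uniform on $U_R$ as $R\to\infty$.

**One step.** Write $h=\nabla_\ell f(D)$. By (1), entry $k$ of a single-sample estimate is

$$
q_k(h_k-q\cdot h)+\tfrac12(D_k-q_k)\,(D-q)\cdot h-\tfrac12\pi_k(h_k-\pi\cdot h). \tag{10}
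$$

This is $O(w_k)$ unless $D_k=1$. Hence $E_t|g_k|\le Cw_k$ at every state.

Call a step *quiet* if all $B$ samples equal $x$. There are three cases.

- A quiet step has probability $1-o(1)$ and gives $g_k=(q_k-\pi_k/2)a_k+o(w_k)$.
- With probability $(B+o(1))\pi_k$, one sample is $y_k$ and the rest are $x$. Then $g_k=b_k/(2B)+o(1)$.
- The remaining steps contribute $o(w_k)$ to $E_t|g_k|$. Those containing category $k$ have probability $o(\pi_k)$. The others have probability $o(1)$ and give $g_k=O(w_k)$.

The function $\omega$ is continuous with $\omega(0)=1$, and $q_k/\pi_k=(1+o(1))e^{(1-1/\tau)(\theta_0-\theta_k)}$. Therefore

$$
E_t[g_k\,\omega(g_k)]=(q_k-\tfrac12\pi_k)a_k+\tfrac12\pi_k\chi(b_k)+o(w_k)=\tfrac12w_k(\sigma_k+o(1)). \tag{11}
$$

**The optimizer's memory.** Unrolling the momentum in (2) gives

$$
\theta_k(T)-\theta_k(t_0)=-\eta\sum_{t_0\le t<T}g_k(t)\,\omega_t+O(1),\qquad
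\omega_t=(1-\beta_1)\sum_{j\ge0}\frac{\beta_1^j}{1+\sqrt{v_k(t+j)}/\epsilon}\in(0,1].
$$

The boundary terms are bounded by geometric series. Bias corrections change the increments by geometrically decaying amounts, so they also fall into the $O(1)$ term.

Fix $N$, and call $t$ *isolated* if every other step in $[t-N,t+N]$ is quiet. If $\theta(t)\in U_R$, the logits lie in $U_{R-CN}$ throughout this window. For isolated $t$ and $0\le j\le N$,

$$
v_k(t+j)=(1-\beta_2)\beta_2^j\,g_k(t)^2+O(\beta_2^N)+o(1).
$$

The terms of $\omega_t$ with $j>N$ total at most $\beta_1^N$. So there are numbers $\delta_N\to0$ such that

$$
|g_k(t)\,\omega_t-g_k(t)\,\omega(g_k(t))|\le(\delta_N+o(1))\,|g_k(t)|+Z_t,
$$

where $Z_t=|g_k(t)|\,\mathbf 1[t\text{ is not isolated}]$.

Within the window, $w_k$ changes by at most a factor $C_N$, and each step is non-quiet with conditional probability $o(1)$. A union bound gives $E_{t-N}Z_t=o(w_k(t-N))$. At arbitrary states we still have $E_{t-N}Z_t\le C_Nw_k(t-N)$.

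**Summation.** Apply (7) to $g_k\omega(g_k)$ and to $|g_k|$, with $u_t=w_k(t)$. Apply it also to $Z_t$, for $t\ge t_0+N$, along each residue class modulo $2N+1$, with $u_t=w_k(t-N)$. The windows within a class are disjoint, so these sequences are adapted. The first $N$ terms are bounded.

Choose $N$ large, then $R$ large and the tolerances in (7) small, and finally $K$ large. Together with (11), this gives (8).

The entries of (10) sum to zero, so $g_0=-\sum_{k\ne0}g_k$. With $W=\sum_{k\ne0}w_k$, the same case analysis gives $E_t|g_0|\le CW$ and

$$
E_t[g_0\,\omega(g_0)]=-\tfrac12\sum_{k\ne0}\sigma_kw_k+o(W).
$$

Repeating the argument with $W$ in place of $w_k$ gives (9). ∎

*Proof of Theorem 3.1.* Take $\delta=\eta\min|\sigma_k|/4$, with the minimum over all edges at $x$.

Suppose all scores are positive. By (8) and (9), until the exit from $U_R$, each margin is at least its initial value plus $\delta\sum_jS_j-2K$, where the sum is over the categories of its variable. If $\theta(0)\in U_{R+2K}$, then with probability at least $1-\zeta$ there is no exit. For each variable, either $\sum_jS_j\to\infty$ and its margins diverge, or the sum is finite and every $w_j\to0$. In both cases $\pi(t)\to x$.

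Suppose instead that $\sigma_k<0$ in some variable. On the event $\pi(t)\to x$, the logits stay in $U_R$ after some time $t_0$. Almost surely on this event, (8) and (9) then hold for all $T\ge t_0$ with a finite random $K$. By (8), $\theta_k$ is bounded below.

For a category $j$ of the same variable with $\sigma_j>0$, (8) gives $\theta_j\le-\delta S_j+O(1)$. So either $S_j$ is bounded, or $\theta_j-\theta_k\to-\infty$ and $w_j/w_k\to0$. In both cases $S_j=o(S_k)+O(1)$. Now (9) gives

$$
\theta_0\le-\delta S_k+o(S_k)+O(1).
$$

Thus $\theta_0-\theta_k$ is bounded above, which contradicts $\pi(t)\to x$.

For ST, $g_k=O(q_k)$ always, and $g_k=q_k(a_k/\tau+o(1))$ on quiet steps. The proof applies with $w_k=q_k$ and $\sigma_k=2a_k/\tau$. ∎

## B Theorem 4.1

Put $\kappa=1-1/\tau$ and assume $|\kappa|\le1/4$. Let $G_\gamma(r)=E[\Delta e^{\gamma r}\mid r]/\gamma$, with $G_0(r)=E[\Delta r\mid r]$. For $r\ge0$,

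$$
u(r)=2e^{-(1-\kappa)r}-e^{-r}+O(e^{-3r/2}),\qquad u(-r)=1+O(e^{-r}).
$$

Substituting into (5) gives, uniformly in $\kappa$ and for $\gamma$ in compact sets,

$$
G_\gamma(r)=2\alpha\,e^{(\gamma-1)r}\big[e^{\rho(\gamma)}-e^{\kappa r}+O(e^{-r/2})\big],\qquad r\ge0. \tag{12}
$$

The opposite margin $s=-r$ obeys the same formula with $\alpha$ and $\beta$ exchanged, and hence with $\tilde\rho$ in place of $\rho$. We call this the *mirror* of (12).

Condition (6) implies $\rho(-1)>0>\tilde\rho(1)$. At $\tau=1$ we have $u(r)=p$, and convexity of the exponential gives

$$
G_{-1}(r)\ge(2-e^\alpha-e^{-\beta})\,p^2\qquad\text{for all }r. \tag{13}
$$

### B.1 Above the Critical Temperature

**Reduction to stationary laws.** Fix $\kappa>0$. For each $\gamma\ge1$, (12) and its mirror give

$$
E[\Delta e^{\gamma|r|}\mid r]\le C-c\,e^{(\gamma-1)|r|},
$$

with constants depending on $\gamma$ and $\kappa$. Summing shows that $\sum_{t<T}Ee^{\gamma|r_t|}=O(T)$ for every $\gamma$. The martingale part of $e^{\gamma|r_T|}$ is therefore $o(T)$ almost surely. By the drift inequality again, the time averages of every $e^{\gamma|r_t|}$ are almost surely bounded.

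The transition kernel is Feller, so almost surely every weak limit of the occupation measures is stationary, and it has all exponential moments. The frequency of $y$ differs from the time average of $p$ by a term tending to zero. It therefore suffices to estimate $E_*p$, uniformly over such stationary laws. For these laws $E_*G_\gamma=0$ for all $\gamma$. From now on, constants do not depend on $\kappa$.

**Small margins are negligible.** Define

$$
Q(\gamma)=E_*[e^{(\gamma-1)r};\,r\ge0].
$$

For small $\kappa$, we have $G_{-1}(r)\ge cp^2$ whenever $r\le\rho(-1)/(2\kappa)$. For large $|r|$ this follows from (12) and its mirror. On the remaining compact interval it follows from (13) by continuity in $\tau$.

For $r>\rho(-1)/(2\kappa)$, both $|G_{-1}|$ and $p^2$ are at most $Ce^{-c/\kappa}e^{-r}$. Since $E_*G_{-1}=0$,

$$
P_*(r<0)+Q(-1)\le4E_*p^2\le Ce^{-c/\kappa}Q(0). \tag{14}
$$

The function $Q$ is positive, nondecreasing and log-convex. For $\gamma\ge0$, it follows that

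$$
\frac{Q(\gamma-1/2)}{Q(\gamma)}\le\frac{Q(-1/2)}{Q(0)}\le\Big(\frac{Q(-1)}{Q(0)}\Big)^{1/2}\le Ce^{-c/\kappa}. \tag{15}
$$

**A moment recursion.** The next step parallels the moment recursion for exponential functionals of Lévy processes (Bertoin & Yor, 2005). For $\gamma\in[0,2]$, $G_\gamma$ is bounded on $r<0$. Thus $E_*G_\gamma=0$ and (12) give

$$
|Q(\gamma+\kappa)-e^{\rho(\gamma)}Q(\gamma)|\le C\,Q(\gamma-1/2)+C\,P_*(r<0).
$$

By (14) and (15),

$$
\log Q(\gamma+\kappa)-\log Q(\gamma)=\rho(\gamma)+O(e^{-c/\kappa}). \tag{16}
$$

Let $N=\lfloor1/\kappa\rfloor$. Sum (16) over $\gamma=0,\kappa,\dots,(N-1)\kappa$ and apply the trapezoid rule:

$$
\log\frac{Q(N\kappa)}{Q(0)}=\frac1\kappa\int_0^{N\kappa}\rho-\frac{\rho(1)-\rho(0)}2+o(1).
$$

If $N\kappa<1$, convexity places the secant slope of $\log Q$ over $[N\kappa,1]$ between its secant slopes over $[(N-1)\kappa,N\kappa]$ and $[N\kappa,(N+1)\kappa]$. By (16), both equal $(\rho(1)+o(1))/\kappa$. So the last display also holds with $1$ in place of $N\kappa$.

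Finally, (14) gives $Q(1)=1-o(1)$ and $E_*p=(1+o(1))Q(0)$. This proves the first part. ∎

### B.2 Below the Critical Temperature

Now $\kappa<0$, and we work with $s=-r$. Let $z_*=-\tilde\rho(0)>0$. For $z\in[0,z_*]$, define $\Gamma(z)\ge0$ by $\tilde\rho(\Gamma(z))=-z$. Then $\Gamma(0)>1$, and

$$
I:=\int_0^{z_*}\Gamma(z)\,dz=\int_0^\infty\max\{-\tilde\rho(\gamma),0\}\,d\gamma.
$$

For a smooth function $\varphi$ with bounded derivative, bounded between positive constants, put

$$
H(s)=\exp\Big(\frac1{|\kappa|}\int_0^{|\kappa|s}\varphi\Big).
$$

With $z=|\kappa|s$, we have $H(s+\Delta)/H(s)=\exp(\varphi(z)\Delta+O(|\kappa|\Delta^2))$. Also $E[(\Delta s)^2\mid s]=O(e^{-s})$ for $s\ge0$. The mirror of (12) gives

$$
\frac{E[\Delta H\mid s]}{H(s)}=2\beta\varphi(z)\,e^{-s}\big[e^{\tilde\rho(\varphi(z))}-e^{-z}+O(|\kappa|+e^{-s/2})\big],\qquad s\ge0. \tag{17}
$$

**Upper bound.** Take $0<z_1<z_*$. Choose $\varphi=1$ on $(-\infty,0]$ and $\varphi<\Gamma$ on $[0,z_1]$. For small $|\kappa|$, $H$ is a supermartingale while $s\le z_1/|\kappa|$. This follows from (17) for large positive $s$, from (12) with $\gamma=-1$ for large negative $s$, and from (13) by continuity in between.

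The probability of ever exceeding $z_1/|\kappa|$ is therefore at most $C\exp(-|\kappa|^{-1}\int_0^{z_1}\varphi)$. The integral can be made arbitrarily close to $I$.

**Lower bound.** Put $z_2=z_*+1$. Choose $\varphi$ with $\tilde\rho(\varphi(z))>-z$ on $[0,z_2]$. Its integral over this interval can again be made arbitrarily close to $I$. By (17), there is a constant $s_0$ such that, for small $|\kappa|$, $H$ has strictly positive drift on $[s_0,z_2/|\kappa|]$.

Sampling $x$ a bounded number of times in succession brings $s$ to at least $s_0+1$. This has probability bounded below as $\tau\uparrow1$. From there, optional stopping shows that the chain leaves the interval at its upper end with probability at least

$$
\frac{H(s_0+1)-H(s_0)}{H(z_2/|\kappa|+C)}\ge c\,\exp\Big(-\frac1{|\kappa|}\int_0^{z_2}\varphi\Big).
$$

For a small fixed $\gamma>0$, the mirror of (12) shows that $e^{-\gamma s}$ has strictly negative drift on $s\ge(z_*+\tfrac12)/|\kappa|$. Started above $z_2/|\kappa|$, the chain stays in this region with probability at least $1/2$ when $|\kappa|$ is small. On that event it spends only finitely many steps in each compact set, so $s\to\infty$. Since $|\kappa|\sim1-\tau$, the second part follows. ∎

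## C Theorem 5.1

### C.1 The Case $\lambda=0$

Plain SGD conserves the sum of the logits, which we normalize to zero. Let $\bar\tau=\max(1,\sup_t\tau_t)$. The largest logit is nonnegative, so $w_k\le e^{\theta_k/\bar\tau}$. Since $E_t|g_k|\le Cw_k$, we get $E_t\Delta e^{-\theta_k/\bar\tau}\le C$.

By Markov's inequality and Borel–Cantelli, almost surely $e^{-\theta_k(t)/\bar\tau}\le t^3$ for all large $t$. Hence, for all large $t$,

$$
\max_k|\theta_k(t)|\le3n\bar\tau\log t. \tag{18}
$$

Modify the process by using temperature one at every step $t\ge t_1$ where (18) fails. The two processes agree with probability tending to one as $t_1\to\infty$, so it suffices to treat the modified process. For it, $q_k/\pi_k\to1$ uniformly at a deterministic rate, because $\lambda=0$.

By (10), $E_tg_k$ then differs from its value at temperature one by $o(\pi_k)$ as $t\to\infty$, and $E_t|g_k|\le C\pi_k$ for large $t$. For plain SGD, the proof of Lemma A.1 uses only the one-step estimates and (7). So the lemma holds, with scores $a_k+b_k$, for all large $t_0$.

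Label $x$ as category $0$. At temperature one, (1) equals $\frac12\sum_j\pi_j(D-e_j)(D-e_j)^\top$, where the $e_j$ are the one-hot vectors. This gives

$$
E_t\Delta\theta_0=\frac\eta2\,\pi_0\sum_{k\ne0}\pi_k(a_k+b_k)\ge c\,\pi_0(1-\pi_0).
$$

We claim that $\limsup\pi_0(t)=1$ almost surely. Work on the complementary event, and let $S(T)=\sum_{t<T}\pi_0(t)$. There the $o(\pi_0)$ perturbation of the drift is negligible, and (7) gives $\theta_0(T)\ge cS(T)-O(1)$, with random constants. For every other category,

$$
\theta_k(T)\ge-O(1)-\sum_{t<T}|\Delta\theta_k(t)|\,\mathbf 1[\theta_k(t)\le0]. \tag{19}
$$

Since $\pi_k=\pi_0e^{\theta_k-\theta_0}$, each late summand has conditional mean at most $C\pi_0e^{-\theta_0}$. There are two cases.

- If $S\to\infty$, then $\theta_0\to\infty$, and by (7) the sum in (19) is $o(S)$. The sum of all logits then diverges, a contradiction.
- If $S$ is bounded, then (19) and (7) bound every logit below. The logits sum to zero, so they are bounded. Then $\pi_0$ is bounded away from zero, again a contradiction.

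This proves the claim. By Lemma A.1, as in the proof of Theorem 3.1, the conditional probability of converging to $x$ is at least $1/2$ at infinitely many times. Lévy's zero–one law gives almost sure convergence. ∎

### C.2 The Case $\lambda\ne0$

Use the binary notation of Section 4. There is a $\delta\in(0,\frac12)$ such that, for large $t$ and $r\ge\frac12\log t$,

$$
\operatorname{sign}(\lambda)\,(q-p)\ge\delta p.
$$

Choose a quadratic with $a=\operatorname{sign}(\lambda)$ and $b=-a-\delta$. Then $f(y)-f(x)=-\delta/2$, so $x$ is the worse category.

Let $w=\max(p,q)$. In the region above, (5) gives $E_t|\Delta r|\le Cw$ and

$$
E_t\Delta r=\eta\,[\,2|q-p|-\delta p+o(w)\,]\ge cw.
$$

Hence $E_te^{-\gamma\Delta r}\le1-ce^{-r}$ for a small fixed $\gamma\in(0,1)$.

Put $V_t=t^{\gamma/2}e^{-\gamma r_t}$, so that the region is $\{V_t\le1\}$. In it,

$$
E_t\Delta V_t\le V_t\,(t^{-1}-ce^{-r_t})\le Ct^{-1-\gamma/2}.
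$$

The last inequality holds because the middle expression is positive only when $e^{-r_t}<1/(ct)$. Optional stopping gives

$$
P\Big(\sup_{t\ge t_1}V_t>1\Big)\le EV_{t_1}+Ct_1^{-\gamma/2}.
$$

Choose $t_1$ large, and then the initial margin large. Since the increments are bounded, the right side is below one. With positive probability, $r_t\ge\frac12\log t$ for all $t\ge t_1$, and training converges to $x$. ∎

## D Theorem 5.2

Choose $j_1\ge j_0$ with $\sum_{j\ge j_1}e^{-j}T_j\le1/2$. Run the rule on $f_0$ from any margin until the margin falls below $j_1$. Split the run into stages: a stage that starts in $[j,j+1)$ ends when the margin first falls below $j$. Each $j$ occurs at most once, and each stage ends almost surely.

During stage $j$, a step samples $y$ with probability at most $e^{-j}$. The expected number of samples of $y$ in the whole run is therefore at most $1/2$. So with probability at least $1/2$, the margin falls below $j_1$ while only $x$ is sampled.

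Now let $f=f_0+A\|\cdot-x\|^2$, with $A$ large enough that $f(y)>f(x)$. The two losses have the same value and gradient at $x$, so the rule behaves identically on them until it samples $y$. On $f$, it therefore falls below $j_1$ with probability at least $1/2$ from every state. By Lévy's zero–one law, the margin is almost surely below $j_1$ infinitely often, and it does not tend to infinity. ∎
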